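# Asymptotically Optimal Deterministic Algorithms for Weighted On-Line and Universal Set-Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an on-line set-covering model of Ausiello, Bourgeois, Giannakos and Paschos, nothing is known in advance, and each arriving element reveals the contents of the sets that contain it. A greedy rule is optimal for unit weights, but its natural weighted version can have ratio $n$ on $n$ elements. We determine what weights really cost. For arbitrary non-negative weights, revealed together with the sets, we give a deterministic algorithm with competitive ratio $\sqrt{2n}+O(n^{1/3}\log n)$ that does not need to know $n$. No deterministic algorithm achieves $\sqrt{2n}-3/2$. We then turn to the universal problem, where the instance is known but each element must be assigned to a set beforehand. Its optimal worst-case stretch, for arbitrary non-negative weights, is also $(1+o(1))\sqrt{2n}$. The best published upper bound was $O(\sqrt{n\log n})$.

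*Key words:* on-line algorithm, universal algorithm, weighted set-covering, competitive ratio

## 1. Introduction

Imagine a librarian who must provide every journal that her readers ask for. Publishers sell journals in bundles. Whenever a missing title is requested, she receives offers for the bundles that include it, each with its list of titles and its price. A large bundle may be a bargain per title and yet serve a single reader. A cheap one may be the first of a long series of small purchases. She does not even know how many journals exist.

A central purchasing office has the opposite handicap. It knows all the bundles, but it must publish in advance a table saying which bundle to order for each title. The branch libraries then follow the table, whatever their readers have asked for before.

For equal prices, the librarian's problem was solved by Ausiello, Bourgeois, Giannakos and Paschos [2]. They also observed that the obvious adaptation of their algorithm to unequal prices fails. We ask whether the fault lies with that algorithm or with the prices. We show that the librarian and the office can both stay within a factor of about $\sqrt{2n}$ of the optimum, where $n$ is the number of titles. Without randomization, neither can do better in the worst case.

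## 2. Preliminaries and Related Work

An instance consists of a ground set $C$ of $n$ elements, a family $\mathcal S$ of $m$ sets with union $C$, and weights $w(S)\ge 0$. For $X\subseteq C$, we write $\mathrm{opt}(X)$ for the least total weight of a subfamily covering $X$.

In *model $\mathcal M_2$* of [2], the elements arrive one at a time. Each arrival reveals the names and contents of all the sets containing the element, and here also their weights. An uncovered element must be covered at once, and choices are final. The algorithm knows nothing else, not even $n$. Its *competitive ratio* is the worst ratio of its cost to $\mathrm{opt}(C)$.

In the *universal model* of Jia, Lin, Noubir, Rajaraman and Sundaram [8], the instance is known, and one chooses an assignment $\pi:C\to\mathcal S$ with $e\in\pi(e)$. The *load* of $X\subseteq C$ is the total weight of the distinct sets $\pi(e)$, $e\in X$. The *stretch* of $\pi$ is the least $\lambda$ such that every $X$ has load at most $\lambda\,\mathrm{opt}(X)$. Load is monotone and subadditive, so it suffices to check that each $T\in\mathcal S$ has load at most $\lambda w(T)$.

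We prove that the optimal deterministic guarantee in both models is $(1+o(1))\sqrt{2n}$, uniformly in $m$ and in the weights. The upper bounds are Theorems 1 and 2. They need different algorithms, since the first model hides the instance and the second hides the past requests.

For unit weights in $\mathcal M_2$, taking a set with the most uncovered elements gives the optimal ratio, about $\sqrt{n/2}$ [2]. Section 4.3 of [2] shows that Chvátal's rule [4], which minimizes weight per uncovered element, can have ratio $n$. It gives no algorithm with a sublinear ratio for weights. When the instance is known, Alon et al. [1] obtain ratio $O(\log m\log n)$. This is nearly tight for a wide range of $m$, even with randomization [9], but it says little when $m$ is exponential in $n$.

In the universal model, Jia et al. [8] proved that the stretch is $\Theta(\sqrt n)$ for unit weights. For general weights they obtained $O(\sqrt{n\log n})$, by minimizing weight divided by the square root of the number of uncovered elements. The same bound appears in Touitou's work on non-clairvoyant problems [11]. Ezra et al. [6] showed that the analysis in [8] is tight and obtained $O(\sqrt n)$ for two special classes. Their main open problem is to improve on $O(\sqrt{n\log n})$ in general. Stochastic requests are studied in [7], and a different model, in which sets arrive in a stream, in [5].

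Our lower bound uses the triangular instance of [2]. Our on-line rule applies a criterion like that of [8] to lotteries over sets, in the manner of Nash's bargaining solution [10], and with a moving exponent. Our universal algorithm subtracts a common amount from all weights, an idea familiar from the local-ratio method [3].

Section 3 gives the lower bounds. Section 4 treats $\mathcal M_2$, Section 5 treats the universal model, and Section 6 concludes.

## 3. Simple Lower Bounds

**Proposition 1.** *For every $n$, each deterministic algorithm for weighted $\mathcal M_2$ has competitive ratio greater than $\sqrt{2n}-3/2$, even if it may take several sets at a time. There is also an instance on $n$ elements in which every assignment has stretch greater than $\sqrt{2n}-3/2$.*

**Proof.** Let $N$ be the largest integer with $N(N+1)/2\le n$, so that $N>\sqrt{2n}-3/2$. Form disjoint rows $R_1,\dots,R_N$ with $|R_i|=i$. Every *transversal*, that is, every set consisting of one element from each row, belongs to $\mathcal S$ and has weight 1.

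In $\mathcal M_2$, the adversary presents $e_i\in R_i$ for $i=1,\dots,N$, choosing an uncovered element whenever possible. Fewer than $i$ transversals cannot cover $R_i$. By induction, the algorithm owns at least $i$ transversals after round $i$. The instance is then completed by the set $C\setminus\{e_1,\dots,e_N\}$, of weight 0, which has not been revealed. The remaining elements arrive, and the optimum is 1.

In the universal model, put the elements outside the rows in one set of weight 0. The elements of $R_i$ are assigned to $i$ distinct sets. We can therefore choose $e_i\in R_i$, row by row, with all the $\pi(e_i)$ distinct. This transversal has load $N$. ∎

## 4. Model $\mathcal M_2$ with Weights

### 4.1. Algorithm `TAKE-ON-BALANCE`

Roughly speaking, the algorithm looks for a lottery over sets that minimizes
$$\frac{\text{expected weight}}{(\text{expected number of newly covered elements})^{\theta}},$$
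where $\theta^2$ is the fraction of the ground set still uncovered. The rule thus moves from Chvátal's criterion to the choice of a lightest set. Since $n$ is unknown, we replace counts by masses that are adjusted when new elements are seen. To avoid drawing lots, we keep surplus covered mass in stock.

If an uncovered element arrives and lies in a set of weight 0, we take that set and do nothing else. Every other arrival of an uncovered element is called a *step*. An element is *seen* once it belongs to a set revealed in a step. Let $n_i$ be the number of elements seen in steps $1,\dots,i$. The algorithm maintains the following data.

- The set $U$ of seen elements not covered by a set taken in a step. Each has a positive *mass*, and $a(S)$ denotes the total mass of $S\cap U$.
- A stock of *lots*. A lot has a mass and a unit price, and its *value* is their product.
- A number $\overline W$, the *nominal cost*, initially 0.

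We denote by $\theta^2$ the total mass of $U$ and of the stock, with $\theta\ge0$, and put $x=1-\theta$. Initially $\theta=0$. Step $i$, with arriving element $e_i$, has three parts.

**1. Admission.** This part is skipped if no new element is seen. If $\theta=0$, each new element enters $U$ with mass $1/n_i$. Otherwise, define $x'\in(0,x)$ and $g$ by
$$n_i\,x'\exp(-x')=n_{i-1}\,x\exp(-x),\qquad g=\frac{x'(1-x')}{x(1-x)}.$$
Multiply all existing masses by $g$ and divide all unit prices by $g$. Give the new elements equal masses, chosen so that the total mass becomes $(1-x')^2$.

**2. Balance.** The *menu* consists of the lightest sets containing $e_i$, together with all sets containing $e_i$ of weight at most $\overline W n_i^{-1/3}$. Find a point $(\bar a,\bar w)$ in the convex hull of the points $(a(S),w(S))$ of the menu such that, with $\tau=(\theta+\sqrt{\theta^2-\bar a})/2$,
$$w(S)\ \ge\ \bar w\left(\tau\,\frac{a(S)}{\bar a}+1-\tau\right)\qquad\text{for every $S$ in the menu.}\tag{1}$$
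Choose menu sets $S^-,S^+$ that satisfy (1) with equality and have $a(S^-)\le\bar a\le a(S^+)$. Put $\mu=\tau\bar w/\bar a$.

**3. Purchase.** Call a lot *usable* if its unit price is at most $(1+n_i^{-1/6})\mu$. If the usable lots have total mass at least $\bar a-a(S^-)$, take $S^-$. Otherwise take $S^+$. The newly covered elements leave $U$, and their mass forms a new lot of unit price $\mu$. Now discard mass exactly $\bar a$ from the stock:

- in the first case, the whole new lot, and the rest from the old usable lots;
- in the second case, all the old usable lots, and the rest from the new lot.

Finally, add $\bar w$ to $\overline W$.

The next two lemmas show that these instructions can be carried out.

**Lemma 1.** *If $0<\theta\le1$, the point and the two sets required in part 2 exist.*

**Proof.** The convex hull is a compact subset of $(0,\theta^2]\times(0,\infty)$. Put $\tau(z)=(\theta+\sqrt{\theta^2-z})/2$, and let $(\bar a,\bar w)$ minimize
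$$\ln w+\int_a^{\theta^2}\frac{\tau(z)}{z}\,dz$$
over the hull. The derivative in the direction of a menu point $(a,w)$ is $(w-\bar w)/\bar w-\tau(a-\bar a)/\bar a$. It is non-negative, which gives (1). The point $(\bar a,\bar w)$ lies on the supporting line defined by (1), so it is a convex combination of menu points on that line. Let $S^-$ and $S^+$ be the leftmost and rightmost of these. ∎

**Lemma 2.** *Consider an admission in step $i$ that starts with $0<\theta<1$.*

*(a) We have $g\ge n_{i-1}/n_i$, and each new element receives mass at least $1/n_i$.*

*(b) If $u>0$ and $\alpha\ge 1/\sqrt{2n_{i-1}}$, then*
$$\frac{u}{\sqrt g\,\alpha u+x'}-\frac{u}{\alpha u+x}\ \le\ \sqrt{2n_i}-\sqrt{2n_{i-1}}.$$

**Proof.** Write $x_0,\theta_0$ for the initial values. Let a real parameter $\nu$ run from $n_{i-1}$ to $n_i$, and define $x=x(\nu)\in(0,x_0]$ by keeping $\nu x\exp(-x)$ constant. This is possible because $x\exp(-x)$ increases on $[0,1]$. Put $\theta=1-x$ and $g=x\theta/(x_0\theta_0)$. A dot denotes differentiation with respect to $\ln\nu$. Using $x+\theta=1$, we find
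$$\dot x=-\frac{x}{\theta},\qquad \frac{\dot g}{g}=\frac{x^2}{\theta^2}-1 .$$
Hence $\nu g$ is non-decreasing, which proves the first part of (a). Moreover,
$$\frac{d(\nu\theta^2)}{d\nu}=\theta^2+2x=1+x^2,\qquad 
\frac{d(\nu g\theta_0^2)}{d\nu}=x^2\,\frac{x\theta_0}{x_0\theta}\le x^2 .$$
So $\nu(\theta^2-g\theta_0^2)$ increases from 0 to at least $n_i-n_{i-1}$. The final value of $\theta^2-g\theta_0^2$ is the mass shared by the $n_i-n_{i-1}$ new elements. This proves (a).

For (b), put $\tilde\alpha=\sqrt g\,\alpha$, $y=\tilde\alpha u$ and $R=u/(y+x)$. Then
$$\dot R=\frac1{2\tilde\alpha}\cdot\frac{2x\theta y-(x^2-\theta^2)y^2}{\theta^2(y+x)^2}
=\frac1{2\tilde\alpha}\left(1-\frac{x^2(y-\theta)^2}{\theta^2(y+x)^2}\right)\le\frac1{2\tilde\alpha}.$$
Since $\nu g$ is non-decreasing, $\tilde\alpha\ge1/\sqrt{2\nu}$. Thus $\dot R\le\sqrt{2\nu}/2$, which is the derivative of $\sqrt{2\nu}$ with respect to $\ln\nu$. Integration gives (b). ∎

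Part 3 lowers $\theta^2$ by exactly $\bar a>0$. By induction, $\theta\le1$ always, and $\theta<1$ at the start of every step. Also, after the admission of step $i$, every element of $U$ has mass at least $1/n_i$.

### 4.2. The competitive ratio

**Theorem 1.** *For arbitrary non-negative weights, the deterministic algorithm `TAKE-ON-BALANCE` has competitive ratio at most $\sqrt{2n}+O(n^{1/3}\log n)$ in model $\mathcal M_2$.*

We first bound the nominal cost and then compare it with the true cost. Let $\overline W_k$ be the nominal cost after step $k$, and put $Z_k=\mathrm{opt}(\{e_1,\dots,e_k\})$.

**Lemma 3.** *For every $k$, we have $\overline W_k\le(\sqrt{2n_k}+2n_k^{1/3})Z_k\le4\sqrt{n_k}\,Z_k$.*

**Proof.** Fix an optimal cover of $e_1,\dots,e_k$. Call step $i\le k$ *early* if $\overline W_{i-1}<n_k^{1/3}Z_k$. The early steps form an initial segment. In each of them, all menu sets have weight at most $\max(\overline W_{i-1},Z_k)\le n_k^{1/3}Z_k$. Their total nominal cost is therefore at most $2n_k^{1/3}Z_k$.

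Charge each other step $i\le k$ to a set $T$ of the optimal cover that contains $e_i$. This set is in the menu, since $w(T)\le Z_k\le\overline W_{i-1}n_i^{-1/3}$. It suffices to show that the steps charged to a fixed $T$ have total nominal cost at most $\sqrt{2n_k}\,w(T)$.

Start just after the admission of the first such step, say step $b$. All elements of $T$ have now been seen. Let $u$ be the number of steps charged to $T$ that are not yet completed. Set $\alpha=1/\sqrt{2n_b}$, and multiply $\alpha$ by $\sqrt g$ at each later admission while $u\ge1$. The $u$ elements of these steps are in $U$, and each has mass at least $2\alpha^2$. In particular, $\theta>0$ while $u\ge1$. By Lemma 2(a), $\alpha\ge1/\sqrt{2n_i}$ after the admission of step $i$.

Consider the potential
$$R=\frac{u}{\alpha u+x},$$
taken to be 0 when $u=0$. Initially $R\le\sqrt{2n_b}$. By Lemma 2(b), admissions add at most $\sqrt{2n_k}-\sqrt{2n_b}$ to it in total. A purchase not charged to $T$ increases $x$, so it does not increase $R$. It remains to show that a purchase charged to $T$ lowers $R$ by at least $\bar w/w(T)$.

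Let $d>0$ be the increase of $x$ in this purchase. Then $\bar a=2\tau d$ and $1-\tau=x+d/2$. Since $a(T)\ge2\alpha^2u$, inequality (1) gives
$$\frac{\bar w}{w(T)}\le\frac{d}{\alpha^2u+xd+d^2/2}.$$
The potential falls by
$$\frac{u}{\alpha u+x}-\frac{u-1}{\alpha(u-1)+x+d}=\frac{ud+x}{(\alpha u+x)(\alpha u+x+d-\alpha)}.$$
This is at least the preceding bound, because
$$\begin{aligned}
&(ud+x)\left(\alpha^2u+xd+\tfrac{d^2}{2}\right)-d(\alpha u+x)(\alpha u+x+d-\alpha)\\
&\qquad=(ud+x)\left(\left(\tfrac d2-\alpha\right)^2+\tfrac{d^2}{4}\right)+x(u-1)(d-\alpha)^2\ \ge\ 0.\qquad∎
\end{aligned}$$

**Proof of Theorem 1.** Let $k$ be the last step, and write $\nu=n_k$ and $Z=Z_k$. By the equality in (1), the set taken in step $i$ costs $(1-\tau_i)\bar w_i$ plus the value of the lot it creates. Admissions preserve the value of each lot. The mass discarded in step $i$ has value at most
$$(1+n_i^{-1/6})\mu_i\bar a_i=(1+n_i^{-1/6})\tau_i\bar w_i .$$
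If $V$ is the value of the final stock, the true cost is therefore at most
$$\overline W_k+\sum_i n_i^{-1/6}\bar w_i+V.\tag{2}$$

By Lemma 3, the steps with $2^{-j-1}\nu<n_i\le2^{-j}\nu$ contribute at most $(2^{-j-1}\nu)^{-1/6}\cdot4(2^{-j}\nu)^{1/2}Z$ to the middle term. Summing over $j\ge0$ gives $O(\nu^{1/3})Z$.

We now bound $V$. A lot survives the step $i$ that creates it only in the second case of part 3. In that case $\bar a>a(S^-)$, so $w(S^+)>w(S^-)$, and $S^+$ is not a lightest set of the menu. By Lemma 3,
$$w(S^+)\le\overline W_{i-1}n_i^{-1/3}\le M,\qquad\text{where } M=4\nu^{1/6}Z .$$
The final lots therefore have three properties.

- Each has value at most $M$, since its initial value was $\mu_i a(S^+)\le w(S^+)$.
- Each has unit price at most $M\nu$. Its initial unit price was at most $w(S^+)/a(S^+)\le Mn_i$, and by Lemma 2(a) later admissions multiply it by at most $\nu/n_i$.
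- Any two unit prices differ by a factor greater than $1+\nu^{-1/6}$. When a surviving lot is created, all older usable lots are discarded, and admissions preserve ratios of prices.

The total mass is at most 1, so the lots of unit price at most $M$ have total value at most $M$. There are at most $1+2\nu^{1/6}\ln\nu$ other lots. Thus $V\le(2+2\nu^{1/6}\ln\nu)M$. Substituting in (2) and using Lemma 3, $\nu\le n$ and $Z\le\mathrm{opt}(C)$ proves the theorem. ∎

### 4.3. Some remarks about `TAKE-ON-BALANCE`

The proof never uses the fact that all elements eventually arrive. The bound holds at every moment, against the optimum for the elements that have arrived, with $n$ replaced by the number of elements seen so far.

By Proposition 1 and Theorem 1, weights asymptotically double the ratio $\sqrt{n/2}$ of [2]. If the arrivals may stop early, the transversals of Proposition 1 give the lower bound $\sqrt{2n}-O(1)$ with unit weights alone. In that setting, weights affect at most the lower-order terms.

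## 5. The Universal Model

**Theorem 2.** *For every $\epsilon\in(0,1/4]$ there is a constant $K$ such that every instance with non-negative weights and $n\ge K^2$ elements has an assignment of stretch at most*
$$(1+7\epsilon)\sqrt{\frac{2n}{1-\epsilon^2}}+5K .$$
*In particular, every such instance on $n$ elements has an assignment of stretch at most $(1+o(1))\sqrt{2n}$.*

The construction runs a clock $c$. The weight of a set selected at time $c$ is split into a *fee* $c$ and a *price* $w(S)-c$. Sets are selected greedily by coverage per unit of price, and paying prices advances the clock. A set $T$ is charged a fee for each of its own elements, and all prices paid until the clock reaches $w(T)$. These two charges will telescope.

The difficulty comes from sets so heavy that they must be paid for over a long period. Some of their elements cannot wait that long. A preliminary grouping ensures that each set of weight comparable to the clock contains only a few such elements.

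First assign every element lying in a set of weight 0 to such a set. Delete these elements and sets. All weights are now positive, and we use $n$ only as an upper bound on the number of elements. Choose an integer $p\ge1$ such that
$$K=\lceil3\epsilon^{-p-3}\rceil\quad\text{satisfies}\quad \epsilon^2(1+\epsilon)^p\ge1+\ln K .$$
This holds for all large $p$, because $\ln K$ grows linearly in $p$. Put
$$\rho=\sqrt{\frac{2n}{1-\epsilon^2}},\qquad\beta=\epsilon^2\rho .$$
Since $n\ge K^2$, we have $\rho\ge K$ and $\beta\ge1/\epsilon$.

### 5.1. Grouping the elements

Let $V$ be the set of ungrouped elements, initially all of them. While $V\neq\emptyset$, choose a set $S$ meeting $V$ that minimizes
$$\frac{w(S)^p}{\min(|S\cap V|,K)} .$$
Remove the *group* $G=S\cap V$ from $V$, and call $S$ its *host*. For $e\in G$, define
$$s_e=\min(|G|,K),\qquad d_e=\frac{w(S)}{1+\epsilon},\qquad L_e=\frac{\rho\,d_e}{\epsilon\,s_e}.$$
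We call $d_e$ the *deadline* of $e$ and $L_e$ its *limit*. Since $\rho\ge K$, the host has weight at most $L_e$. The *core* of a set $T$ is
$$T^\circ=\{e\in T:\ d_e\le w(T)\le L_e\}.$$
Each element will be assigned either to its host or to a set whose core contains it. Hence $w(\pi(e))\le L_e$ in all cases.

**Lemma 4.** *Let $T\in\mathcal S$ have weight $t$.*

*(a) Fewer than $K$ elements of $T$ satisfy both $s_e\le2\epsilon^{-3}$ and $d_e>\epsilon t$.*

*(b) The limits of the elements $e\in T$ with $d_e>t$ sum to at most $\epsilon\rho t$.*

**Proof.** Let $A\subseteq T$ be non-empty, and let $e$ be an element of $A$ that is grouped first. When its group was formed, all of $A$ was in $V$ and $T$ was available. Hence
$$\min(|A|,K)\le s_e\left(\frac{t}{(1+\epsilon)d_e}\right)^p.\tag{3}$$
For the elements in (a), the right side is at most $2\epsilon^{-p-3}<K$. This proves (a).

For the elements in (b), the right side is again less than $K$, so there are fewer than $K$ of them. List them in reverse order of grouping, and apply (3) to the first $u$. The $u$-th element $e$ satisfies $u\le s_e(t/d_e)(1+\epsilon)^{-p}$, that is,
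$$L_e\le\frac{\rho t}{\epsilon(1+\epsilon)^p\,u}.$$
Summing over $u<K$ and using the choice of $p$ proves (b). ∎

### 5.2. Algorithm `TAKE-BY-INSTALMENTS`

The algorithm maintains a *pool* $U$, initially containing all elements. It also has a clock $c_i$ and a rate $r_i$, with
$$c_1=\frac{\min_Sw(S)}{2n},\qquad r_1=\rho .$$
At most one *order* is open at any time. An order consists of a set, some elements *reserved* for it, an unpaid *balance*, and a fixed efficiency. Step $i$ has four parts.

**1. Expiry.** Every unassigned element with $d_e\le c_i$, whether in the pool or reserved, *expires*. It is removed and assigned to its host. If $c_i\ge\max_Sw(S)$, all elements are now assigned, and the algorithm stops.

**2. Delivery.** If an order is open and its balance is at most $\beta c_i$, all elements still reserved for it are assigned to its set. The order stays open until it is fully paid.

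**3. Choice.** A set $S$ is *active* if $|S^\circ\cap U|\ge K$. Its *price* is $w(S)-c_i$, which is positive because pool elements have not expired. Its *efficiency* is $|S^\circ\cap U|$ divided by its price. It is *light* if its price is at most $\beta c_i$.

If no order is open, all active sets compete. Otherwise, the light active sets and the open order compete. Choose a competitor of greatest efficiency, and denote that efficiency by $\gamma_i$.

If the winner is an active set $S$, we say that $S$ is *selected*, with *fee* $c_i$. The elements of $S^\circ\cap U$ leave the pool. If $S$ is light, they are assigned to $S$. Otherwise, they are reserved for a new order for $S$, with balance equal to the price and efficiency $\gamma_i$.

**4. Payment.** For a light set, let $q_i$ be its price. For an order, new or old, let $q_i$ be the smaller of its balance and $\beta c_i$. Subtract $q_i$ from the balance, and close the order if the balance becomes 0. In both cases, set
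$$c_{i+1}=c_i+\frac{q_i}{r_i},\qquad r_{i+1}=r_i-\frac{\gamma_iq_i}{r_i}.$$
If there was no competitor, set $q_i=\gamma_i=0$, $c_{i+1}=(1+\epsilon)c_i$ and $r_{i+1}=r_i$.

At most $n/K$ sets are selected. Every order is delivered before it closes. We write $\Delta_i=c_{i+1}-c_i$.

**Lemma 5.** *The algorithm stops, and every completed step satisfies*
$$\epsilon\rho\le r_{i+1}\le r_i,\qquad0<\Delta_i\le\epsilon c_i,\qquad q_i\le r_i\Delta_i,\qquad\gamma_i\Delta_i=r_i-r_{i+1}.\tag{4}$$
*Moreover, every element that expires while reserved has $s_e\le2\epsilon^{-3}$.*

**Proof.** Put $b_i=\gamma_iq_i$. The payments for a selected set total at most its price. The corresponding $b_i$ therefore total at most the number of elements that it removed from the pool. Thus the sum of the $b_i$ never exceeds $n$.

Suppose inductively that $r_i>0$ and $r_i^2\ge\rho^2-2\sum_{j<i}b_j$. Then $r_i^2\ge\epsilon^2\rho^2+2b_i$. Hence $r_{i+1}=r_i-b_i/r_i$ is positive, and $r_{i+1}^2\ge r_i^2-2b_i\ge\epsilon^2\rho^2$. This continues the induction and proves the first part of (4). The other parts follow from $q_i\le\beta c_i$ and the definitions.

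Only finitely many steps select a light set or close an order. Every other step multiplies the clock by at least $1+\epsilon^2$, so the algorithm stops.

Finally, let $e$ expire in step $j$ while reserved for $S$. In step $j-1$, the order was either opened or failed the delivery test. In both cases $w(S)>\beta c_{j-1}$. Also $d_e\le c_j\le(1+\epsilon)c_{j-1}$ and $w(S)\le L_e$. Therefore
$$s_e\le\frac{\rho d_e}{\epsilon w(S)}\le\frac{(1+\epsilon)\rho}{\epsilon\beta}\le2\epsilon^{-3}.\qquad∎$$

### 5.3. The stretch

Fix $T\in\mathcal S$, of weight $t$, and let $\ell$ be the last step with $c_\ell<t$. For $e\in T^\circ$, define its *exit step* $j(e)$ as follows. If $e$ expires, $j(e)$ is the step in which it expires. Otherwise, $j(e)$ is the step in which $\pi(e)$ was selected. Since $d_e\le t$, we have $j(e)\le\ell+1$. Let $h_i$ be the number of elements of $T^\circ$ with $j(e)>i$.

**Lemma 6.** *For every $i\le\ell$, we have $h_i\le\gamma_i(t-c_i+\epsilon t)+2K$.*

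**Proof.** Consider the start of part 3 of step $i$. An element counted by $h_i$ is either in the pool, or is reserved and will expire before delivery.

If no order is open, all these elements are in the pool. Then $T$ is either inactive or a competitor. So $h_i<K$ or $h_i\le\gamma_i(t-c_i)$.

Now suppose that the open order was created in step $k<i$. It competes in step $i$, so $\gamma_i\ge\gamma_k$. There are two cases.

Suppose $c_i\le\epsilon t$. All the counted elements were in the pool when the choice of step $k$ was made, and all active sets competed in that step. Hence $h_i<K$ or
$$h_i\le\gamma_k(t-c_k)\le\gamma_it\le\gamma_i(t-c_i+\epsilon t).$$

Suppose $c_i>\epsilon t$. Then $t<\beta c_i$, so $T$ is light if it is active. The pool therefore contributes at most $\max(K,\gamma_i(t-c_i))$ elements. Each counted reserved element has $d_e>c_i>\epsilon t$, and has $s_e\le2\epsilon^{-3}$ by Lemma 5. By Lemma 4(a), there are fewer than $K$ of these. ∎

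**Proof of Theorem 2.** Call $e\in T$ *late* if $d_e>t$, and *cheap* if it is not late and $L_e<t$. The remaining elements form $T^\circ$. The weight of a selected set is its fee plus its price. We bound the load of $T$ in four parts.

*Late elements.* Since $w(\pi(e))\le L_e$, Lemma 4(b) shows that their load is at most $\epsilon\rho t$.

*Prices for elements that are not late.* If such an element is assigned to a selected set, this happens before it expires, hence by step $\ell$. The prices of the sets that have received elements by then were paid before step $\ell$, with at most two exceptions. One is a light set selected in step $\ell$. The other is the remaining balance of a delivered order. Each is at most $\beta t$. These prices therefore total at most
$$Q+2\epsilon^2\rho t,\qquad\text{where } Q=\sum_{i<\ell}q_i .$$

*Hosts and fees for cheap elements.* A cheap element has $d_e<\epsilon s_et/\rho$. The host of its group $G$ thus weighs at most $(1+\epsilon)\epsilon|G|t/\rho$. Groups are disjoint and $n\le\rho^2/2$, so these hosts weigh at most $\epsilon\rho t$ in total.

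A selected set that receives a cheap element $e$ has fee less than $d_e<\epsilon Kt/\rho$. There are at most $n/K$ selected sets, so these fees total at most $\epsilon\rho t/2$.

*Hosts and fees for core elements.* For $e\in T^\circ$, the host weight or fee in question is at most $(1+\epsilon)c_{j(e)}$. Lemma 6 and (4) give
$$\sum_{e\in T^\circ}c_{j(e)}=|T^\circ|c_1+\sum_{i\le\ell}h_i\Delta_i\ \le\ t+D+\epsilon\rho t+3Kt,$$
where
$$D=\sum_{i\le\ell}(t-c_i)(r_i-r_{i+1}).$$

It remains to bound $Q+D$. Summation by parts yields
$$D=(t-c_1)\rho-\sum_{i<\ell}r_{i+1}\Delta_i-(t-c_\ell)r_{\ell+1}.$$
By (4), $q_i\le r_i\Delta_i$, and $\Delta_i\le\epsilon t$ for $i<\ell$. Hence
$$Q+D\le\rho t+\sum_{i<\ell}(r_i-r_{i+1})\Delta_i\le(1+\epsilon)\rho t .$$

Adding the four parts, the load of $T$ is at most
$$\left((1+\epsilon)(1+2\epsilon)+\tfrac52\epsilon+2\epsilon^2\right)\rho t+(1+\epsilon)(3K+1)t\ \le\ \big((1+7\epsilon)\rho+5K\big)\,t .$$
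This is the required bound for every $T\in\mathcal S$. ∎

### 5.4. A remark about subadditive functions

Ezra et al. [6] state their open problem in terms of set functions. Their reduction turns Theorem 2 into the following sharp answer.

**Corollary 1.** *Let $f\ge0$ be a monotone subadditive function on the subsets of an $n$-element set, with $f(\emptyset)=0$. There is a partition $\mathcal P$ of that set such that, for every subset $X$,*
$$f(X)\ \le\sum_{P\in\mathcal P:\ P\cap X\ne\emptyset}f(P)\ \le\ (1+o(1))\sqrt{2n}\,f(X).$$
*The $o(1)$ term does not depend on $f$, and the constant $\sqrt2$ cannot be lowered.*

**Proof.** Give every non-empty subset $S$ weight $f(S)$, and apply Theorem 2. Let $\mathcal P$ consist of the non-empty fibres of $\pi$. The first inequality follows from monotonicity and subadditivity. For the second, $f(\pi^{-1}(S))\le f(S)$, so the sum is at most the load of $X$.

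For tightness, take $f=\mathrm{opt}$ in the universal instance of Proposition 1. Given any partition, cover each part optimally and assign its elements accordingly. The load of every $X$ is then at most the displayed sum, so Proposition 1 applies. ∎

## 6. Discussion

The linear ratio found in [2] for weighted instances is a defect of one greedy rule. In model $\mathcal M_2$, the best deterministic ratio for arbitrary weights is $(1+o(1))\sqrt{2n}$, and reaching it requires no advance knowledge. In the universal model, the worst stretch over weighted instances is asymptotically the same as over instances with unit weights. In both models, the triangular instance of [2] remains the worst one up to lower-order terms.

Those terms are not settled here. The constant $K$ in Theorem 2 is at least exponential in $1/\epsilon$, so our bound approaches its limit slowly. We do not know whether $\sqrt{2n}+O(1)$ is attainable in either model. Our lower bounds also do not apply to randomized algorithms facing an oblivious adversary.

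Finally, the unweighted guarantee of [2] improves when the optimal cover contains many sets, whereas Theorem 1 depends only on $n$. It would be interesting to find a sharp weighted guarantee that reflects how the optimal cost is spread among the sets of the cover.
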